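# Equivalent surrogates for zero-norm regularized problems: a proof by one feasible direction

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Pan, Bi and Sun proved that a zero-norm regularized problem whose loss is locally Lipschitz on a polyhedral domain has the same global minimizers as each member of a family of continuous surrogates, once the penalty parameter is large. We give a short proof of this theorem from the definitions. If minimizers of the capped $\ell_1$ surrogate had small nonzero entries for arbitrarily large parameters, infinitely many of them would share their signs and active constraints. The vector from one of them to a cluster point would then be a feasible descent direction at later ones, which is impossible. The proof uses no error bound, calmness property or exact penalty theorem. The global exact penalty for the associated MPEC follows as a corollary.

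**Keywords** Zero-norm regularized problems · Equivalent surrogates · Global exact penalty · Feasible direction

**Mathematics Subject Classification** 90C26 · 90C27 · 90C31

## 1 Introduction

Given $A\in\mathbb R^{n\times p}$, $b\in\mathbb R^n$, constants $\nu,\mu>0$, and a function $\vartheta:\mathbb R^n\to[0,+\infty]$ that is finite somewhere on $\mathrm{Im}(A)-b$, consider the problem

$$\min_{x\in\mathbb R^p}\ f_\mu(x)+\nu\|x\|_0\quad\text{with}\quad f_\mu(x):=\vartheta(Ax-b)+\frac{\mu}{2}\|x\|^2, \tag{1}$$

where $\|x\|_0$ counts the nonzero entries of $x$. In computation the zero-norm is usually replaced by a continuous function such as the capped $\ell_1$-norm, SCAD or MCP, and one wants to know whether this changes the solutions.

Zhang, Pan, Bi and Sun [13, Theorem 2] showed that, for a whole family of surrogates with a large enough parameter, the global solutions do not change. They assume only that $\mathrm{dom}\,\vartheta$ is polyhedral and that $\vartheta$ is strictly continuous relative to it. This note gives a simpler proof of that theorem and of the exact penalty result [13, Proposition 1] behind it. The algorithmic and statistical results of [13] are not considered.

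### 1.1 Existing related works

The proof in [13], which develops that of [12], passes through a mathematical program with an equilibrium constraint (MPEC). It has four stages.

1. The nonzero entries of the solutions of (1) are bounded away from zero.
2. Robinson's theorem on polyhedral multifunctions [11] and a result of Qian, Pan and Liu [10] give an error bound for each sparsity level, in terms of Ky Fan norms.
3. These bounds and a three-case scalar estimate of Liu, Bi and Pan [8, Lemma 1] show that the MPEC is partially calm at each solution.
4. A local-to-global principle [8, Proposition 2.1] turns partial calmness into a global exact penalty.

Chen, Liang and Pan [2] also argue through an error bound, for problems on the unit sphere.

The earlier work closest to our argument is that of Le Thi, Pham Dinh, Le and Vo [6, Section 5]. For a finite DC (difference of convex) loss on a polyhedron that is bounded in the sparse variable, they introduce binary variables and deduce the exactness of the capped $\ell_1$ surrogate from exact penalty theory in DC programming. They then treat SCAD by placing it between the capped $\ell_1$-norm and the zero-norm. We borrow this comparison. For box constraints there are direct proofs for the capped $\ell_1$ surrogate, in [6] and in Bian and Chen [1]. They use the fact that one entry can be moved toward zero while the others stay fixed, which fails for a general polyhedron.

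Statements that every entry of a minimizer is either zero or not small are known as lower bound theory; see Nikolova [9], Chen, Xu and Ye [4], and Chen, Ng and Zhang [3]. Liu, Ma, Dai and Zhang [7] obtain such a bound for $L_q$ problems over a polyhedron when the remaining term is concave. From this literature we take the general idea of testing a minimizer along a direction that preserves its active pattern, of which there are finitely many.

### 1.2 The main contributions

Our contribution is a direct treatment of the polyhedral constraint. An error bound, whether obtained from Robinson's theorem or from Hoffman's [5], supplies a nearby feasible point at which the small entries vanish. Less is needed to contradict optimality: it suffices to shrink the small entries slightly, along a feasible direction that does not depend on the penalty parameter. The pigeonhole principle supplies such a direction (Proposition 1).

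This one step replaces the four stages above, and it also replaces the binary reformulation and the penalty theorem used in [6]. The only facts quoted are the Bolzano–Weierstrass theorem and the attainment of the minimum of a lower semicontinuous function on a compact set. As in [13], the loss need not be convex, its domain may be unbounded, and the threshold for the parameter is shown to exist but is not computed.

## 2 Notation and preliminaries

We write $e$ for the vector of ones, $[0,e]$ for the unit cube and $\|\cdot\|$ for the Euclidean norm. The operations $|x|$ and $\mathrm{sign}(x)$ act entrywise, with $\mathrm{sign}(0)=0$. Lower semicontinuous is abbreviated to lsc.

### 2.1 The loss function

We work throughout with a function $F:\mathbb R^p\to(-\infty,+\infty]$ satisfying the following assumption.

**Assumption 1**

(a) The domain of $F$ is a nonempty polyhedron $D=\{x\mid Gx\le h\}$.

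(b) $F$ is strictly continuous relative to $D$. That is, each point of $D$ has an open neighborhood $U$ such that $F$ is Lipschitz on $D\cap U$.

(c) The level sets $\{x\mid F(x)\le c\}$, $c\in\mathbb R$, are bounded.

Such an $F$ is lsc, because it is continuous on its closed domain. Under the hypotheses of [13, Theorem 2], the function $F=f_\mu$ satisfies Assumption 1. Indeed, its domain is the preimage of a polyhedron under an affine map, property (b) is preserved by affine substitution and by adding a quadratic, and $f_\mu(x)\ge\frac\mu2\|x\|^2$.

### 2.2 The family of surrogates

Let $\phi:[0,1]\to\mathbb R$ be an lsc convex function with

$$\min_{0\le t\le1}\phi(t)=0,\qquad \phi(1)=1,\qquad a:=\phi'_-(1)=\sup_{0\le t<1}\frac{1-\phi(t)}{1-t}<+\infty. \tag{2}$$

Evaluating the quotient at a zero of $\phi$ shows that $a\ge1$.

These conditions cover the family $\mathscr L$ of [13], including the polynomials that generate the capped $\ell_1$-norm, SCAD and MCP. The finiteness of $\phi'_-(1)$ is implicit in [13], where this number enters the definition of the penalty parameter. Example 1 below shows that the theorem fails for every $\phi$ without it, so stating it loses nothing.

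Let $\psi$ equal $\phi$ on $[0,1]$ and $+\infty$ elsewhere, let $\psi^*$ be its conjugate, and put

$$q(s):=s-\psi^*(s)=\min_{0\le t\le1}\{\phi(t)+s(1-t)\}\quad\text{for } s\ge0. \tag{3}$$

For a real $\rho>0$ and an integer $k\ge1$, define

$$\begin{aligned}
\Theta(x)&:=F(x)+\nu\|x\|_0,\\
\Theta_\rho(x)&:=F(x)+\nu\sum_{i=1}^p q(\rho|x_i|),\\
\Gamma_k(x)&:=F(x)+\nu\sum_{i=1}^p\min(1,k|x_i|).
\end{aligned}$$

When $F=f_\mu$, the function $\Theta$ is the objective of (1), and $\Theta_\rho$ is the surrogate $\Theta_{\rho,\nu,\mu}$ of [13, Eq. (14)]. The capped $\ell_1$ surrogate $\Gamma_k$ serves for comparison.

## 3 Equivalent surrogates

We first place $\Theta_\rho$ between the other two functions, following the idea of [6]. The tangent inequality for $\phi$ used here also appears in the proof of [8, Theorem 3.1].

**Lemma 1** *If $\rho\ge ak$, then $\Gamma_k\le\Theta_\rho\le\Theta$ on $\mathbb R^p$.*

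*Proof* By (3), $q(0)=0$ and $q(s)\le\phi(1)=1$, so $\Theta_\rho\le\Theta$. Now fix $s\ge0$ and let $r:=\min(1,s/a)$. For every $t\in[0,1]$, the nonnegativity of $\phi$ and the definition of $a$ give

$$\phi(t)+s(1-t)\ \ge\ r\,[\phi(t)+a(1-t)]\ \ge\ r.$$

Hence $q(\rho|x_i|)\ge\min(1,\rho|x_i|/a)\ge\min(1,k|x_i|)$. □

For $x\in D$, the values $\Gamma_k(x)$ and $\Theta(x)$ agree exactly when the index set

$$I_k(x):=\{i\mid 0<|x_i|<1/k\}$$

is empty. The next proposition is the main step.

**Proposition 1** *For all sufficiently large $k$, every global minimizer $x$ of $\Gamma_k$ has $I_k(x)=\emptyset$.*

*Proof* Suppose not. Then for each $k$ in an infinite set $K$ there is a minimizer $x^k$ of $\Gamma_k$ with $I_k(x^k)\neq\emptyset$. For any fixed $z\in D$ we have $F(x^k)\le\Gamma_k(z)\le F(z)+\nu p$, so these points form a bounded subset of $D$. The objects

$$I:=I_k(x^k),\qquad \sigma:=\mathrm{sign}(x^k),\qquad J:=\{j\mid (Gx^k)_j=h_j\}$$

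take finitely many values. After shrinking $K$, we may assume that they do not depend on $k\in K$ and that $x^k\to\overline x\in D$ along $K$. In the limit, $(G\overline x)_j=h_j$ for $j\in J$, and $\overline x_i=0$ whenever $i\in I$ or $\sigma_i=0$.

Fix one index $m\in K$ and set

$$d:=\overline x-x^m,\qquad \beta:=\sum_{i\in I}|x_i^m|>0.$$

Then

$$(Gd)_j=0\ \text{ for } j\in J,\qquad d_i=0\ \text{ if }\sigma_i=0,\qquad d_i=-\sigma_i|x^m_i|\ \text{ for } i\in I. \tag{4}$$

Let $U$ be an open neighborhood of $\overline x$ such that $F$ has a Lipschitz constant $L$ on $D\cap U$. Choose $k\in K$ so large that $x^k\in U$ and $\nu k\beta>L\|d\|$. Let $y:=x^k+td$ with $t>0$ sufficiently small.

By (4) the constraints in $J$ remain active at $y$, and the others are strict at $x^k$. Hence $y\in D\cap U$. For $i\in I$, (4) gives $|y_i|=|x_i^k|-t|x_i^m|$, so passing from $x^k$ to $y$ lowers the term $\min(1,k|x_i|)$ by $tk|x_i^m|$. For $i\notin I$ this term does not increase, because either $y_i=x_i^k=0$ or the term already has its largest value $1$ at $x^k$. Therefore

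$$\Gamma_k(y)-\Gamma_k(x^k)\le t\,(L\|d\|-\nu k\beta)<0,$$

contradicting the optimality of $x^k$. □

With $F=f_\mu$, the following statement is [13, Theorem 2].

**Theorem 2** *Let $F$ satisfy Assumption 1 and let $\phi$ satisfy (2). There is $\overline\rho>0$ such that, for every $\rho\ge\overline\rho$, the functions $\Theta_\rho$ and $\Theta$ have the same nonempty set of global minimizers and the same minimum value.*

*Proof* Fix a $k$ for which the conclusion of Proposition 1 holds, put $\overline\rho:=ak$, and let $\rho\ge\overline\rho$. The function $\Gamma_k$ is proper and lsc with bounded level sets, so it attains its minimum value $v$. By Lemma 1,

$$v\le\Gamma_k\le\Theta_\rho\le\Theta.$$

If $\Gamma_k(x)=v$, then $I_k(x)=\emptyset$, so $\Theta(x)=v$ and hence $\Theta_\rho(x)=v$. Conversely, if $\Theta_\rho(x)=v$ or $\Theta(x)=v$, then $\Gamma_k(x)=v$. Thus all three functions have minimum value $v$ and attain it on the same set. □

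We next recover [13, Proposition 1], which concerns the MPEC

$$\min_{x\in D,\ w\in[0,e]}\Big\{F(x)+\nu\sum_{i=1}^p\phi(w_i)\ \ \text{s.t.}\ \ \langle e-w,|x|\rangle=0\Big\} \tag{5}$$

and its penalty problem

$$\min_{x\in D,\ w\in[0,e]}P_\rho(x,w):=F(x)+\nu\sum_{i=1}^p\phi(w_i)+\rho\nu\langle e-w,|x|\rangle. \tag{6}$$

**Corollary 3** *Let $\overline\rho$ be as in Theorem 2 and let $v:=\min\Theta$. Then (5) has optimal value $v$, and*

$$P_{\overline\rho}(x,w)\ge v\quad\text{for all }(x,w)\in D\times[0,e]. \tag{7}$$

*For every $\rho>\overline\rho$, problems (5) and (6) have the same global optimal solution set.*

*Proof* By (3), $\min_{w\in[0,e]}P_\rho(x,w)=\Theta_\rho(x)$. So for each $\rho\ge\overline\rho$, problem (6) has optimal value $v$ and attains it. This gives (7). If $\rho>\overline\rho$ and $(x,w)$ solves (6), then

$$v\le P_{\overline\rho}(x,w)=v-(\rho-\overline\rho)\,\nu\,\langle e-w,|x|\rangle,$$

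which forces $\langle e-w,|x|\rangle=0$. Thus every solution of (6) is feasible for (5). Since (5) is the restriction of (6) to that feasible set, the two problems have the same value and the same solutions. □

Inequality (7) is the partial calmness inequality [13, Eq. (9)], here valid on all of $D\times[0,e]$ rather than only near a solution.

**Remark 1** Apart from boundedness of the sequence, the proof of Proposition 1 uses only local optimality. So, given a bounded set $B\subseteq D$, for all large $k$ every local minimizer $x\in B$ of $\Gamma_k$ has $I_k(x)=\emptyset$. By Lemma 1, such an $x$ is also a local minimizer of $\Theta$, and of $\Theta_\rho$ for every $\rho\ge ak$.

The two examples below are not needed for the proof. They show that its hypotheses cannot be omitted.

**Example 1** Let $\phi$ be as in Sect. 2.2, except that $a=+\infty$ is allowed. In (1) take $n=p=1$, $A=1$ and $b=0$, and let $\vartheta(z)=\frac\mu2(4-z^2)$ on $[1,2]$ and $+\infty$ elsewhere. Then $f_\mu$ is constant on $[1,2]$, and every point of this interval solves (1).

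Suppose that $\Theta_\rho$ has the same minimizers for some $\rho>0$. Then $q(\rho)=q(2\rho)$. If $t$ attains the minimum in (3) for $s=2\rho$, then $q(\rho)\le q(2\rho)-\rho(1-t)$, so $t=1$ and $q(2\rho)=1$. This means that $\phi(u)+2\rho(1-u)\ge1$ for all $u\in[0,1]$, that is, $a\le2\rho$. Hence the conclusion of [13, Theorem 2] itself forces $a<+\infty$.

**Example 2** Let $\phi(t)=t$, so that $q(s)=\min(1,s)$, and let $\rho\ge1$ be arbitrary. Each case violates only the corresponding part of Assumption 1, and in each case some minimizer of $\Theta$ does not minimize $\Theta_\rho$.

(a) Let $F(x)=x_2$ on the closed disc with center $(1,2)$ and radius $1$, and let $\nu=2$. The unique minimizer of $\Theta$ is $(0,2)$. For small $\tau>0$,
$$\Theta_\rho(1-\cos\tau,\,2-\sin\tau)\le4-\sin\tau+2\rho(1-\cos\tau)<4=\Theta_\rho(0,2).$$

(b) Let $F(x)=1-\sqrt x$ on $[0,1]$, and let $\nu=2$. The unique minimizer of $\Theta$ is $0$. For small $\tau>0$, $\Theta_\rho(\tau)\le1-\sqrt\tau+2\rho\tau<1=\Theta_\rho(0)$.

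(c) Let $F(x)=3|x_1x_2-1|$ on $\mathbb R^2$, and let $\nu=1$. The point $(1,1)$ minimizes $\Theta$. For small $\tau>0$, $\Theta_\rho(\tau,1/\tau)\le1+\rho\tau<2=\Theta_\rho(1,1)$.

**Remark 2** In [13, Remark 2], $\vartheta(Ax-b)$ is replaced by a general proper function $\widetilde f$ that has a polyhedral domain and is strictly continuous relative to it. Theorem 2 and Corollary 3 cover this case whenever $\widetilde f+\frac\mu2\|\cdot\|^2$ has bounded level sets, for instance when $\widetilde f$ is bounded below. The proof in [13] also uses this property, and Example 2(c) shows that it cannot be dropped.

## 4 Conclusions

The equivalence theorem of Zhang, Pan, Bi and Sun follows from two elementary facts. Every surrogate in their family lies between a capped $\ell_1$-norm and the zero-norm. For large parameters, minimizers of the capped $\ell_1$ problem have no small nonzero entries, since otherwise one fixed feasible direction would decrease the objective. Partial calmness and the global exact penalty for the MPEC are then consequences of the theorem rather than steps in its proof.
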